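\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\dir}{\operatorname{dir}}
\newcommand{\pf}{\noindent\emph{Proof. }}
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\title{\LARGE\bf One Coin per Doubling: How Much Randomness a Fixed-Wing Aircraft Needs in Strong Incompressible Windfields of Weak Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small fixed-wing aircraft meet winds faster than their airspeed. We ask when run-away can be avoided in an unknown windfield that varies in space and time. The aircraft has constant airspeed and bounded turn rate. The wind, in two or three dimensions, is incompressible and bounded, with a bounded Lipschitz gradient; the bounds are arbitrary and unknown.
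The answer depends on how many coins the guidance law flips, and the threshold is one coin for each doubling of the flight time.
We construct a law that uses only exact position samples and $\log_2t+O(\log\log t)$ fair coins up to time $t$. Whenever a large-scale mean of the wind, relative to the reference, stays below the airspeed by a prescribed margin, its tracking error is almost surely $O(\log t)$.
Conversely, suppose that a law's number of coins falls short of $\log_2t$ by an amount tending to infinity. Then some wind of vanishing large-scale mean, whose peak barely exceeds the airspeed, carries the aircraft away at a linear rate for every outcome of the coins. This holds even for laws with a perfect forecast over a fixed horizon. For such laws the order $\log t$ of the error is also optimal, whatever randomness they use.
\end{abstract}

\section{INTRODUCTION}

Small fixed-wing Unmanned Aerial Vehicles are attractive for long missions, but they fly so slowly that the wind is often faster than they are. Furieri et al.\ \cite{Furieri} made this regime part of the guidance problem. Their law pursues the path when the wind allows it, and otherwise turns the nose into the wind so that ground is lost as slowly as possible. In a constant wind nothing better can be done. A real windfield, however, contains jets and eddies whose speed is far above its mean. It is then unclear whether the aircraft must be faster than the \emph{peak} wind, or only faster than the \emph{mean} wind.

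The usual look-ahead and vector field laws \cite{Park,deMarina} are designed for winds below the airspeed. The analysis of excess wind in \cite{Furieri} assumes a constant wind. Stastny and Siegwart \cite{Stastny} prevent run-away by raising the airspeed, which requires a speed reserve. Learned policies cross strong vortical flows successfully in simulation \cite{Biferale,Gunnarson}, without worst-case guarantees.

A separate line of work concerns controllability. Burago, Ivanov and Novikov \cite{BIN1,BIN2} proved that a slow swimmer can reach any point in a bounded incompressible flow whose mean drift is below its own speed; see also \cite{KS,Burago}. These are the closest earlier results. Their swimmer changes velocity instantly, and its control may depend on the entire flow, future included. They do not say what can be achieved by feedback.

This paper answers the feedback question for the class of incompressible windfields defined in Section~\ref{sec:problem}. Let a law flip at most $b(t)$ coins up to time $t$.
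\begin{itemize}
\item If $b(t)-\log_2t\to-\infty$, the peak wind decides. A wind of vanishing mean can force a run-away rate as close as desired to the peak speed minus the airspeed (Theorem~\ref{th:lower}a). This covers every deterministic law.
\item With $b(t)=\log_2t+O(\log\log t)$, the mean wind decides. A law that measures only position keeps the error $O(\log t)$ almost surely, provided that the mean wind relative to the reference is below the airspeed by a prescribed margin (Theorem~\ref{th:few}). No law with a finite forecast horizon improves this order (Theorem~\ref{th:lower}b).
\end{itemize}
Along the way we obtain a simpler law with exponential error tails, which also handles excess mean wind (Theorem~\ref{th:basic}). We also extend the reachability theorem of \cite{BIN2} to turn-limited aircraft, under stronger regularity (Theorem~\ref{th:reach}).

Several tools are borrowed. The weighted $L^2$ estimate in the Appendix follows the method of Davies \cite{Davies}; related bounds for divergence-free drifts appear in \cite{Osada,Mathieu}. The passage from drift to tails is Hajek's \cite{Hajek}. Saving randomness by exploiting small memory is the theme of \cite{Nisan}, and randomly shifted rounding, which permits the reuse of one seed, comes from Saks and Zhou \cite{SZ}. Here the aircraft has to carry out the rounding physically, by a manoeuvre.

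{\bf Notation.} The dimension is $d\in\{2,3\}$, and $\ii$ is the first basis vector. We write $|\cdot|$ for the Euclidean norm and for volume, and $\|\cdot\|$ for operator and $L^2$ norms. Also $x_+=\max(x,0)$, $\dir x=x/|x|$ and $\dir0=\ii$.

\section{PROBLEM DEFINITION}\label{sec:problem}

\subsection{The Aircraft and the Windfield}

Choose units in which the airspeed is $1$ and the fastest full turn takes time $1$. The position $r$ and the heading $u$ obey
\begin{equation}\label{eq:model}
\dot r=u+w(t,r),\qquad |u|=1,\qquad|\dot u|\le2\pi .
\end{equation}
For $d=2$ this is the model of \cite{Furieri}, with a variable wind and a bound on the normal acceleration.

A continuous windfield $w:\RR\times\RR^d\to\RR^d$, differentiable in space, is \emph{admissible} if for some $M\ge1$
\[
\operatorname{div}w=0,\qquad|w|\le M,\qquad\|\nabla w\|\le M,
\]
and the spatial gradient $\nabla w$ is $M$-Lipschitz in $(t,x)$. No periodicity or statistical model is assumed. Since $M$ is arbitrary, the wind may dominate the airspeed and its shear may dominate the turn rate.

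The \emph{reference} $p(t)$ is an $M$-Lipschitz curve, such as a point moving along the desired path or a fixed loiter point. The error is $e=p-r$.

\subsection{Mean Wind and Control Objectives}

Fix $\ell>0$ and $\tau\ge0$. The \emph{mean wind} $\bar w(t,x)$ is the average of $w$ over
$(t,x)+[-\tau/2,\tau/2]\times[-\ell/2,\ell/2]^d$, a spatial average if $\tau=0$. For a design margin $\delta\in(0,1/3]$ put
\[
\Delta(t)=\sup_x|\bar w(t,x)-\dot p(t)|,\qquad\lambda=\Delta-1+\delta .
\]
The \emph{accumulated excess} is
\begin{equation}\label{eq:q}
q(t)=\max\Big\{|e(0)|+\int_0^t\lambda,\ \max_{0\le s\le t}\int_s^t\lambda\Big\}.
\end{equation}
As in \cite{Furieri}, there are two objectives.

{\bf Tracking Objective.} When $\Delta$ stays below the airspeed by a margin, $|e(t)|$ should grow as slowly as possible.

{\bf Safety Objective.} For general $\Delta$, the error should exceed $q(t)$ by as little as possible. Up to the margin $\delta$ this benchmark is sharp, since a constant wind of speed $\Delta>1$ drives any aircraft from a fixed point at rate at least $\Delta-1$.

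Incompressibility cannot simply be omitted. If $0<\nu<w^\star-1$, the wind $w^\star\cos(x_1-\nu t)\,\ii$ has zero mean, but no aircraft can cross its moving crests upwind.

We call $(M,\ell,\tau,\delta)$ the \emph{data}. Unless stated otherwise, positive constants $c,C$ depend only on the data and may change from line to line. Of the data, our laws know only $\delta$.

\subsection{Guidance Laws and Their Coins}

Fix the reference and the initial state. A \emph{law with forecast horizon} $H\in\{0,1,\dots\}$ is a measurable map from a random seed and an admissible wind to a heading history allowed by \eqref{eq:model}. The heading on $[0,t]$ may depend only on the seed and on the wind in $(-\infty,t+H]\times\RR^d$. This allows any wind sensor, any memory and any amount of computation.

For a nondecreasing function $b\ge0$, the law \emph{uses $b(t)$ coins} if its seed is a sequence of independent fair bits, and the heading on $[0,t]$ depends only on the first $\lfloor b(t)\rfloor$ of them. Deterministic laws have $b=0$. The wind may be chosen with full knowledge of the law, but it does not depend on the seed. All probabilities in the theorems refer to the seed.

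\section{THE UNLIMITED RANDOMNESS CASE}

\subsection{Earlier laws and where they fail}

Take $p=0$ and the steady wind $w^\star\cos(x_2)\,\ii$ with $w^\star>1$. Put the aircraft on the positive $x_1$-axis with heading $-\ii$. It points both at the target and into the wind, so the excess wind law of \cite{Furieri} commands no turn. It recedes forever at rate $w^\star-1$, although the mean wind vanishes for $\ell=2\pi$.

Any particular deterministic remedy can be defeated by another wind (Section~\ref{sec:opt}). A randomized aircraft, on the other hand, occupies a cloud of possible positions. An incompressible wind of weak mean cannot carry a whole spreading cloud away.

\subsection{Proposed strategy}

\subsubsection{The nudge}
We first need a manoeuvre that shifts the aircraft slightly in any direction, including along its heading, with an effect almost independent of the wind. Fix smooth functions $G:\RR\to\RR$ and $g:\RR\to\RR^d$, supported in $(0,1)$, such that
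\[
\int G=1,\quad\int g=\int sg(s)\,ds=0,\quad\int gg^{\top}=\frac{I}{d-1}.
\]
Scaled second derivatives of disjointly supported bumps can serve as the components of $g$.

For a small $a>0$ let $Z=[-a^2/8,a^2/8]^d$. Given a unit vector $N$, put $\Pi=I-NN^\top$. The \emph{nudge} about $N$ with parameters $(h,\zeta)\in(0,1/4]\times Z$ is the heading
\[
\begin{aligned}
u(t)&=\sqrt{1-|\alpha(t)|^2}\,N+\alpha(t),\\
\alpha(t)&=h^2G(t/h)\,\Pi\zeta+h\sqrt{a^2-2\zeta\cdot N}\;\Pi g(t/h),
\end{aligned}
\]
where $t$ is counted from its start. It equals $N$ outside $(0,h)$. Note that $a^2-2\zeta\cdot N\in[a^2/2,3a^2/2]$, and that $\alpha$ and $\dot\alpha$ are $O(a)$ uniformly. We fix $a$, depending only on $\delta$, so that
\begin{equation}\label{eq:small}
|\alpha|\le1/2,\qquad|\dot u|\le2\pi,\qquad u\cdot N\ge1-\delta/2 .
\end{equation}
The heading is Lipschitz in $(N,h,\zeta)$, uniformly in $t$.

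\begin{lemma}\label{lem:nudge}
Let $F(x,\zeta)$ be the position after a nudge of duration $h$ begun at $x$, at any time. Then
\[
\|D_xF-I\|\le Ch,\qquad\|h^{-3}D_\zeta F-I\|\le Ch .
\]
\end{lemma}

\pf Let $A$ be the value of $\nabla w$ at the start. Along the nudge $\nabla w=A+O(h)$. The transition matrix of the linearized equation from time $t$ to time $h$ is therefore $J(t)=I+(h-t)A+O(h^2)$, which gives the first bound.

The derivative of $u$ with respect to $\zeta$ in a unit direction $v$ is
\[
\begin{aligned}
\partial_vu={}&h^2G\,\Pi v+h^2(v\cdot N)|\Pi g|^2N\\
&-h\,\frac{v\cdot N}{\sqrt{a^2-2\zeta\cdot N}}\,\Pi g+O(h^3),
\end{aligned}
\]
with $G$ and $g$ evaluated at $t/h$. We have $D_\zeta F\,v=\int_0^hJ\,\partial_vu\,dt$. The third term contributes $O(h^4)$, because the first two moments of $g$ vanish. Since $\int G=\int|\Pi g|^2=1$, the first two terms contribute $h^3v+O(h^4)$. \epf

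\subsubsection{The basic law}
In each period $[j,j+1]$, $j=0,1,\dots$, the aircraft samples $r(j)$ and proceeds as follows.
\begin{enumerate}
\item It holds its heading until $j+1/4$.
\item Until $j+3/4$ it turns at constant rate along a shortest arc to $N_j=\dir(p(j)-r(j))$. Ties are broken by a fixed rule.
\item It flies a nudge about $N_j$ and then holds $N_j$. The parameter $\chi_j$ of this nudge, called the \emph{dither}, is drawn uniformly from $(0,1/4]\times Z$, independently of the past.
\end{enumerate}
All three steps respect \eqref{eq:model}.

\begin{theorem}\label{th:basic}
There are $C,\gamma>0$, depending only on the data, such that for every admissible wind, reference and initial state, the basic law gives
\[
\PP\big(|e(t)|>q(t)+z\big)\le Ce^{-\gamma z}\qquad(t,z\ge0).
\]
\end{theorem}

For example, suppose that $\Delta\le\Delta_0<1-\delta$. Then $q$ vanishes after time $|e(0)|/(1-\delta-\Delta_0)$, and from then on the error has uniformly exponential tails.

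We shall need a version that tolerates small errors. Let $\mathcal B_j(x',x,\chi)$ be the position at time $j+1$ under the basic law with dither $\chi$, starting at time $j$ from $x$ with heading $\dir(p(j-1)-x')$. A \emph{$\sigma$-flight} is a finite or infinite random sequence $x_{j_0},x_{j_0+1},\dots$, adapted to a filtration $(\mathcal F_j)$, such that $|x_{j_0+1}-x_{j_0}|\le M+2$ and
\[
|x_{j+1}-\mathcal B_j(x_{j-1},x_j,\chi_j)|\le\sigma\qquad(j>j_0).
\]
Here $\chi_j$ is a uniform dither that is $\mathcal F_{j+1}$-measurable and independent of $\mathcal F_j$.

\begin{proposition}\label{prop:robust}
There are $\sigma\in(0,1]$ and $C,\gamma>0$, depending only on the data, with the following property. Let $q\ge0$ be any deterministic Lipschitz function on $[j_0,\infty)$ with $\lambda\le\dot q\le2M+1$ almost everywhere. Every $\sigma$-flight with $|p(j_0)-x_{j_0}|\le q(j_0)$ satisfies
\[
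\PP\big(|p(j)-x_j|>q(j)+z\big)\le Ce^{-\gamma z}\qquad(j\ge j_0,\ z\ge0).
\]
\end{proposition}

The proof is in the Appendix. Theorem~\ref{th:basic} follows by taking $x_j=r(j)$ and the function \eqref{eq:q}, since $e$ and $q$ change by at most $C$ within a period.

\section{THE LIMITED RANDOMNESS CASE}

The basic law draws new random numbers in every period. Our main positive result is that almost all of this randomness is unnecessary.

\begin{theorem}\label{th:few}
For every $\delta\in(0,1/3]$ there is a law, measuring only the exact position at integer times, that uses
\[
b(t)=\log_2t+624\log_2\log_2t\qquad(t\ge4)
\]
coins, and none before time $4$, with the following property. For every initial state, and every admissible wind and reference such that $\Delta\le1-3\delta$ almost everywhere for some $(\ell,\tau)$,
\[
\limsup_{t\to\infty}\frac{|e(t)|}{\log t}\le C\qquad\text{almost surely}.
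\]
The constant $C$ depends only on the data.
\end{theorem}

The idea is to cut time into short windows and read the dithers of each window from a fixed table. The coins select the row. The table has somewhat more than $t$ rows, and in any one window any wind can defeat only $(\log t)^{O(1)}$ of them. The same coins can therefore be reused in all windows.

The obstacle is that a chaotic wind magnifies small differences in position exponentially. This gives it too many ways to tell the rows apart. We remove them by making the aircraft erase the fine digits of its position in each period.

\subsection{Proposed strategy}

\subsubsection{Windows}
A window starting at an integer time $s$ has \emph{level} $k=\lfloor\log_2s\rfloor$ and lasts $n=k^2$ periods. Put
\[
K=k^3,\qquad h_*=K^{-2},\qquad\eta=K^{-8}.
\]
Windows are used only after a time $t_0\ge4$, depending on $\delta$, that ensures $K\ge27$ and $K^{-2}\le a^2/8$.

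Divide $(0,1/4]\times Z$ into $K^{d+1}$ congruent boxes. A \emph{symbol} is a pair $(\kappa,\chi')$, where $\kappa\in\{0,\dots,K-1\}$ and $\chi'$ is the centre of a box. The set $\Sigma$ of symbols has at most $K^5$ elements. Let $[x]_\kappa$ be the coordinatewise rounding of $x$ to the nearest point of
\[
\eta\ZZ^d+(\kappa\eta/K)(1,\dots,1)\ \subset\ K^{-9}\ZZ^d,
\]
with ties rounded up.

Given a reference $p'$ and a word $\omega=(\kappa_j,\chi'_j)_{s\le j<s+n}$, period $j$ of the window is flown as follows.
\begin{enumerate}
\item Compute $y_j=[r(j)]_{\kappa_j}$. Fly a nudge about the current heading with duration $h_*$ and $\zeta=(y_j-r(j))/h_*^3\in Z$. Hold the heading until $j+1/4$.
\item Turn to $\dir(p'(j)-y_j)$ as in the basic law.
\item Fly the dither $\chi'_j$ as in the basic law.
\end{enumerate}

\subsubsection{Tables}
Let $V=\{1,\dots,K^{100}\}$. A \emph{test} is a list of $n$ relations $\mathcal R_i\subset V\times\Sigma\times V$. It \emph{accepts} a word $(\omega_1,\dots,\omega_n)$ if there are $v_0,\dots,v_n$ with $(v_{i-1},\omega_i,v_i)\in\mathcal R_i$ for all $i$. Put
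\[
B(k)=k+\lceil623\log_2k\rceil .
\]

\begin{lemma}\label{lem:table}
For each level $k$ there is a table whose $2^{B(k)}$ rows are words in $\Sigma^n$, with the following property. Any test that accepts a fraction at most $2^{-B(k)}$ of $\Sigma^n$ accepts fewer than $k^{621}$ rows.
\end{lemma}

\pf Draw the rows independently and uniformly. Let $m=K^{207}=k^{621}$. A given test of this kind accepts $m$ or more rows with probability at most
\[
\binom{2^{B(k)}}{m}2^{-mB(k)}\le\frac1{m!}\le2^{1-m}.
\]
There are at most $2^{n|V|^2|\Sigma|}\le2^{K^{206}}$ tests. The union bound is less than one. \epf

Fix such a table for each level. It can be found by a finite search and does not depend on the wind.

\subsubsection{Attempts}
The law operates in \emph{attempts}, the first of which begins at an integer time after $t_0$. An attempt beginning at $s_0$ uses the auxiliary reference
\[
p'(t)=p(t)-\big(|e(s_0)|-\delta(t-s_0)\big)_+\dir e(s_0).
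\]
It starts at the aircraft and coincides with $p$ after a finite time.

The attempt flies consecutive windows. In a window of level $k$ it uses the row indexed by the first $B(k)$ coins \emph{of this attempt}. Thus, after the start, new coins are flipped only when the level rises.

The attempt is abandoned if $|p'(s)-r(s)|>\delta n/2$ at the start of a window. The aircraft then holds its heading and flips no coins. The next attempt begins at the first later integer $s_0$ at which $\log_2\log_2s_0$ is at least one more than the number of coins flipped so far.

At time $t$, the latest attempt has used at most $\log_2t+623\log_2\log_2t+1$ coins. All earlier attempts together have used at most $\log_2\log_2t-1$. This is the budget in Theorem~\ref{th:few}.

\subsection{Analysis of one window}

Condition on the history up to the start of an attempt. Its reference $p'$ and its windows are then deterministic. The reference $p'$ is $(M+1)$-Lipschitz, and its excess $\lambda$ is at most $-\delta$. We apply Proposition~\ref{prop:robust} to $p'$, with $M+1$ in place of $M$. Throughout, $k\ge k_0$, where $k_0\ge3$ is sufficiently large in terms of the data.

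Let $\mathcal X_j(y',y,\chi')$ be the position at time $j+1$ of an aircraft that starts at time $j$ exactly at $y$, with heading $\dir(p'(j-1)-y')$, and flies the three steps above with $y_j=y$, $\zeta=0$ and dither $\chi'$. A \emph{track} of the word $\omega$ is a sequence $y_s,\dots,y_{s+n-1}$ in $K^{-9}\ZZ^d$ such that
\[
|p'(s)-y_s|\le\delta n/2+1,\qquad|y_{s+1}-y_s|\le M+2,
\]
and such that, for $s<j<s+n-1$, we have $y_{j+1}=[x]_{\kappa_{j+1}}$ for some $x$ with
\begin{equation}\label{eq:track}
|x-\mathcal X_j(y_{j-1},y_j,\chi'_j)|\le\eta/K .
\end{equation}

\emph{In any window that is flown, the rounded positions of the aircraft form a track.} Indeed, integrating Lemma~\ref{lem:nudge} along the segment from $(y_j,0)$ to $(r(j),\zeta)$ gives
\[
|F(r(j),\zeta)-F(y_j,0)|\le Ch_*|r(j)-y_j|\le C\eta K^{-2}.
\]
For the rest of the period, the real aircraft and the one defining $\mathcal X_j$ have the same heading. Their distance grows by a factor at most $e^M$, so $x=r(j+1)$ satisfies \eqref{eq:track}.

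Put $z=4k/\gamma$. Call $\omega$ \emph{bad} for the window if, for some track of $\omega$ and some $j$,
\begin{equation}\label{eq:bad}
|p'(j)-y_j|>\big(|p'(s)-y_s|-\delta(j-s)\big)_++z .
\end{equation}
This definition ranges over all starting points. The set of bad words therefore does not depend on the coins of the attempt.

\begin{lemma}\label{lem:bad}
In a window of level $k\ge k_0$, fewer than $k^{621}$ rows of the table are bad.
\end{lemma}

\pf We check the two hypotheses of Lemma~\ref{lem:table}.

\emph{Bad words are those accepted by a test.} All points of a track lie within distance $Cn\le K$ of $p'(s)$. There are at most $(3K^{10})^3\le K^{31}$ lattice points there. A test can guess a track one point at a time. After reading $\omega_j$ it stores $y_s$, $y_{j-1}$, $y_j$, $\omega_j$ and a flag recording whether \eqref{eq:bad} has occurred. Its last relation requires the flag to be set. This needs at most $2K^{98}\le K^{100}$ states.

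\emph{Bad words are rare.} Let $\omega$ be uniform in $\Sigma^n$. Condition \eqref{eq:track} leaves at most $2^d\le8$ options for $y_{j+1}$. Call the step \emph{ambiguous} if there is more than one. This requires a coordinate of $\mathcal X_j$ to be within $\eta/K$ of a rounding threshold, which happens for at most $3d\le9$ values of $\kappa_{j+1}$.

Fix $y_s$, $y_{s+1}$ and an \emph{advice} string in $\{1,\dots,8\}^k$. Build a track by taking, at the $i$-th ambiguous step, the option whose lexicographic rank is the $i$-th letter of the advice. Take the first option if that rank is unavailable or if $i>k$. Each step is ambiguous with conditional probability at most $9/K$. So the advised track has $k$ or more ambiguous steps with probability at most $\binom nk(9/K)^k\le(9/k)^k$.

The advised track is a $\sigma$-flight. To see this, realize $\chi'_j$ as the centre of the box containing a uniform dither $\chi_j$. Let $\mathcal F_j$ be generated by the $\chi_i$ with $i<j$ and the $\kappa_i$ with $i\le j$. The headings defining $\mathcal X_j$ and $\mathcal B_j$ differ by $O(1/K)$, and rounding adds $O(\eta)$. The error per step is thus at most $C/K\le\sigma$. Apply Proposition~\ref{prop:robust} with $q(t)=(|p'(s)-y_s|-\delta(t-s))_+$. The advised track satisfies \eqref{eq:bad} for some $j$ with probability at most $Cne^{-4k}$.

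If $\omega$ is bad, take a track that witnesses this, and advice matching its first $k$ choices. The advised track either equals the witness or has at least $k$ ambiguous steps. Summing over starting pairs and advice,
\[
\begin{aligned}
\PP(\omega\text{ is bad})&\le K^{62}\,8^k\big((9/k)^k+Cne^{-4k}\big)\\
&\le4^{-k}\le2^{-B(k)}
\end{aligned}
\]
for large $k$, because $8e^{-4}<1/4$. \epf

\subsection{Proof of Theorem~\ref{th:few}}

Conditionally on the start of an attempt, the unread bits of the seed are independent and fair. They assign a row to each window of the attempt, whether or not it is flown. These rows are strongly dependent, but each one is uniform in its table.

There are at most $2^k$ windows of level $k$. By Lemma~\ref{lem:bad}, the expected number of windows of level at least $k_0$ that are assigned a bad row is at most
\begin{equation}\label{eq:sum}
\sum_{k\ge k_0}2^k\,k^{621}\,2^{-B(k)}\le\sum_{k\ge k_0}k^{-2}\le\tfrac12 .
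\end{equation}

Suppose that a window of level $k\ge k_0$ is flown with a row that is not bad. Since $\delta n/2+1\le\delta(n-1)$, the failure of \eqref{eq:bad} gives
\begin{align}
|p'(t)-r(t)|&\le|p'(s)-r(s)|+Ck\quad\text{on }[s,s+n],\label{eq:in}\\
|p'(s+n)-r(s+n)|&\le Ck\le\delta n/2 .\label{eq:end}
\end{align}
In particular the attempt is not abandoned at the next window.

Every attempt begins with $p'=r$. By \eqref{eq:sum} and \eqref{eq:end}, an attempt beginning after time $2^{k_0}$ lasts forever with conditional probability at least $1/2$. So almost surely some attempt lasts forever.

By \eqref{eq:sum}, almost surely each attempt has only finitely many windows with a bad row. In the final attempt, \eqref{eq:in} and \eqref{eq:end} therefore give $|p'(t)-r(t)|\le C\log t$ for all large $t$. Eventually $p'=p$. \epf

\section{OPTIMALITY}\label{sec:opt}

We now give the law much more information: the whole windfield, up to $H$ time units ahead. Neither the leading term of the coin budget nor the order of the error improves.

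\begin{theorem}\label{th:lower}
Let $p=0$, $w^\star>1$ and $0<\nu<w^\star-1$. Consider any law with forecast horizon $H$.
\begin{enumerate}
\item[(a)] If the law uses $b(t)$ coins, there is a wind such that, for every seed and every $t\ge0$,
\[
|r(t)-r(0)-\nu t\,\ii|\le C\,2^{b(t)}.
\]
In particular $|e(t)|/t\to\nu$ if $b(t)-\log_2t\to-\infty$.
\item[(b)] Whatever randomness the law uses, there is a wind such that almost surely
\[
\liminf_{t\to\infty}\frac{\max_{0\le s\le t}|e(s)|}{\log t}\ge c .
\]
\end{enumerate}
Both winds are admissible, with $|w|\le w^\star$ and $|\bar w|\le C/\ell$ for every $(\ell,\tau)$. Their bound $M$ and the constants $c,C>0$ depend only on $w^\star$, $\nu$ and $H$.
\end{theorem}

\subsection{Eddy Winds: Proof of (a)}

Up to time $t$ the law has at most $2^{b(t)}$ possible trajectories. We trap them in a convoy of eddies, adding an eddy whenever one of them strays.

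Choose $\epsilon>0$ with $(1+2\epsilon)(1+\nu)\le w^\star$, and put $D=4w^\star(H+2)$. Let $\psi:\RR^d\to[0,1]$ be smooth, equal to $1$ for $|x|\le D$ and to $0$ for $|x|\ge D'$, with $|x||\nabla\psi|\le\epsilon$. A slowly varying function of $\log|x|$ will do if $D'$ is large. For $v\in\RR^d$ define the eddy
\[
W[v](x)=\psi v+\frac{(x\cdot\nabla\psi)v-(v\cdot\nabla\psi)x}{d-1}.
\]
This is the row divergence of the skew matrix $\psi\,(vx^\top-xv^\top)/(d-1)$. So it is divergence free and has integral zero. It equals $v$ on the \emph{core} $|x|\le D$, and $|W[v]|\le(1+2\epsilon)|v|$.

For a seed $\xi$, let $u^\xi$ and $r^\xi$ be the heading and position, with $u^\xi=u(0)$ at negative times. Put $x^\xi(t)=r^\xi(t)-\nu t\,\ii$. Let $S_j$ be the set of seeds that vanish after their first $\lfloor b(j)\rfloor$ bits. These sets increase with $j$. On $[0,j]$, every seed has the same trajectory as some member of $S_j$.

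At step $j=0,1,\dots$, go through $S_j$ in a fixed order. If $\xi$ has no centre yet, and $x^\xi(j)$ is farther than $2D'$ from all centres chosen so far, give $\xi$ the centre $z_\xi=x^\xi(j)$ and set $j_\xi=j$. The wind is
\[
w(t,x)=\sum_\xi\theta_\xi(t)\,W[v_\xi(t)](x-\nu t\,\ii-z_\xi),
\]
where the sum is over seeds with a centre, and
\[
\begin{aligned}
\theta_\xi(t)&=\min\{1,(t-j_\xi-H)_+\},\\
v_\xi(t)&=\nu\,\ii-\int_{t-H-2}^{t-H-1}u^\xi(s)\,ds .
\end{aligned}
\]

This definition is not circular. The wind vanishes up to time $H$. The wind up to time $j+H$ determines all trajectories up to time $j$; to apply the law, one may freeze the wind afterwards. These trajectories determine step $j$, and hence the wind up to time $j+H+1$.

The eddies have disjoint supports, and the functions $\theta_\xi$ and $v_\xi$ are uniformly Lipschitz. So $w$ is admissible and $|w|\le w^\star$. Only the eddies that meet the boundary of a cube contribute to the integral over it, which gives $|\bar w|\le C/\ell$.

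We claim that a seed with a centre stays in its core. Since $|\dot x^\xi|\le2w^\star$, it moves at most $2w^\star(H+1)$ before $\theta_\xi$ reaches $1$. From then on, while it is in the core,
\[
\dot x^\xi(t)=u^\xi(t)-\int_{H+1}^{H+2}u^\xi(t-s)\,ds .
\]
The integral of the right side over any interval has norm at most $2(H+2)$. The total displacement stays below $D$, which proves the claim.

Consequently, after step $j$, the point $x^\xi(j)$ is within $2D'$ of a centre for \emph{every} seed $\xi$. Step $0$ creates the single centre $r(0)$. Each later centre is within $2D'+2w^\star$ of an earlier one. There are at most $2^{b(j)}$ centres after step $j$. Hence $|x^\xi(t)-r(0)|\le(2D'+2w^\star)2^{b(t)}$. \epf

\subsection{Sinusoidal Winds: Proof of (b)}

Now choose $D$ so large that $(H+3)/D<\pi/2$ and $w^\star\cos((H+3)/D)\ge1+\nu$. Let
\[
w(t,x)=w^\star\cos\big(x_2/D-\varphi(t)\big)\,\ii .
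\]
The phase $\varphi$ takes values in $\RR/2\pi\ZZ$ and vanishes for $t\le0$. It interpolates given values $\varphi(j)$, $j\ge1$, at constant rate along shortest arcs. These winds have the required properties, and $r_2$ is $1$-Lipschitz in each of them. Put $r(t)=r(0)$ for $t<0$.

Call $j$ a \emph{hit} if $\varphi(j)$ is within $1/D$ of $r_2(j-1-H)/D$ on the circle. If $j$ and $j+1$ are hits, then $\varphi(t)$ is within $(H+3)/D$ of $r_2(t)/D$ throughout $[j,j+1]$. So $\dot r_1\ge\nu$ there. A run of $m$ consecutive hits therefore forces $|e|\ge\nu(m-1)/2$ at one of its ends.

Take the $\varphi(j)$ independent and uniform, independently of the seed. The point $r_2(j-1-H)$ depends only on the seed and on $\varphi(1),\dots,\varphi(j-1)$. Thus the hits are independent, each with probability $1/(\pi D)$.

We finish with the classical argument on long runs \cite{ER}. For large $n$ let $m=\lfloor\log n/(2\log(\pi D))\rfloor$. The probability of having no run of $m$ hits in $\{1,\dots,n\}$ is at most $\exp(-\lfloor n/m\rfloor n^{-1/2})$, which is summable. By the Borel--Cantelli lemma, (b) holds almost surely over the phases and the seed together. By Fubini's theorem, it holds almost surely for some fixed sequence of phases. \epf

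\subsection{Complete Forecast}

The finite horizon in Theorem~\ref{th:lower} is essential. The next result is the fixed-wing counterpart of \cite[Corollary~1.3]{BIN2}, and is proved in the Appendix.

\begin{theorem}\label{th:reach}
Let $w$ be admissible with $|\bar w|\le\Delta_0<1-\delta$. There is $t_*>0$, depending only on the data and $\Delta_0$, with the following property. From any initial position and heading, system \eqref{eq:model} can reach any position $y$, with any prescribed heading, at any prescribed time
\[
t\ge t_*+\frac{|y-r(0)|}{1-\delta-\Delta_0}.
\]
\end{theorem}

An aircraft that knows the entire future wind can thus return to its initial state every $t_*$ time units. Its distance from a fixed point stays bounded, with no coins at all.

\section{CONCLUSIONS}

In admissible incompressible windfields, whether an aircraft must outrun the peak wind or only the mean wind depends on the randomness of its guidance law. The threshold is $\log_2t$ coins, up to an additive $O(\log\log t)$. Below it, no wind sensor or finite forecast prevents linear run-away in the worst case. Above it, when the mean wind leaves a margin, position samples suffice for the optimal error $O(\log t)$.

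These are statements about the kinematic model \eqref{eq:model}, and no flight tests are reported. The constants are very large. The law of Theorem~\ref{th:few} is asymptotic in nature: it needs increasingly precise manoeuvres, tables found by exhaustive search, and long pauses after a failed attempt. The basic law is simple, and by Proposition~\ref{prop:robust} it tolerates sufficiently small disturbances. Realistic constants, efficient tables, and the coin threshold under excess mean wind remain open.

\section*{APPENDIX: Stability and Reachability Proofs}

We first study flight with a frozen nominal heading, where the motion preserves volume. We then compare the closed loop with it, far from the reference.

\subsection{Frozen heading case}

A \emph{straight flight} in the unit direction $L$ is the basic law with the initial heading and all $N_j$ equal to $L$. Its heading does not depend on position. So, for each realization of the dithers, its flow $\Phi_{s,t}$ is a volume-preserving diffeomorphism of $\RR^d$. Let $\Psi_j(x,h,\zeta)$ be its map over period $j$. All constants below are uniform in $L$ and in the starting time.

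\begin{lemma}\label{lem:spread}
There are $h_0,\varrho,c_1>0$ such that the following holds for the open ball $U$ of radius $\varrho$ about $\Psi_j(x,h_0,0)$. First, $U\subset\Psi_j(x,h_0,Z)$. Second, if $|x'-x|\le\varrho$, the distribution of $\Psi_j(x',\chi_j)$ dominates $c_1$ times the uniform distribution on $U$.
\end{lemma}

\pf Choose $h_0\le1/4$ with $Ch_0\le1/2$ in Lemma~\ref{lem:nudge}, and let $h\in[h_0/2,h_0]$. The map $\zeta\mapsto h^{-3}F$ differs from the identity by a $1/2$-Lipschitz map. By the contraction principle, its image contains the ball of radius $a^2/16$ about its value at $0$.

The flow over the rest of the period is bi-Lipschitz with constant $e^M$. So $\Psi_j(x',h,Z)$ contains a ball of a fixed radius about $\Psi_j(x',h,0)$. Since $\Psi_j$ is Lipschitz in $(x,h)$, for small $\varrho$ this ball contains $U$ whenever $|x'-x|\le\varrho$ and $h\in[h_0-\varrho,h_0]$.

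Since $\Psi_j$ is Lipschitz in $\zeta$, the preimage in $Z$ of a Borel set $A\subset U$ has volume at least $c|A|$. Integrating over these $h$ proves the second claim. \epf

The next lemma says that, on average, a straight flight meets hardly more headwind than the mean wind allows. Put
\[
\beta(t,x)=L\cdot(\dot p(t)-w(t,x))-\Delta(t),\qquad|\beta|\le4M .
\]

\begin{lemma}\label{lem:avg}
There is an integer $T\ge12/\delta$, depending only on the data, such that every straight flight, started from any point at any integer time $s$, satisfies
\[
\EE\int_s^{s+T}\beta(t,r(t))\,dt\le\delta T/4 .
\]
\end{lemma}

\pf For a block of $m$ periods put $\Phi=\Phi_{s,s+m}$ and
\[
Y(x)=\int_s^{s+m}\beta(t,\Phi_{s,t}x)\,dt .
\]

\emph{Step 1: averages over cubes.} Partition $\RR^d$ into axis-parallel cubes $Q$ of side $m^2$. For each realization of the dithers, volume preservation gives
\[
\frac1{|Q|}\int_QY=\frac1{|Q|}\int_s^{s+m}\!\!\int_{\Phi_{s,t}Q}\beta\,dx\,dt .
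\]
Points move by at most $(M+1)m$. So $\Phi_{s,t}Q$ and $Q$ differ by volume at most $C|Q|/m$, and replacing the first by the second changes the right side by at most $C$.

The integral of $\bar w$ over $[s,s+m]\times Q$ is an average of integrals of $w$ over translates of this box. Each translate differs from the box by volume at most $(\tau+d\ell/m)|Q|$. So replacing $w$ by $\bar w$ also costs at most $C$, and it makes the integrand nonpositive. Hence
\begin{equation}\label{eq:cube}
\frac1{|Q|}\int_QY\le C_1 ,
\end{equation}
with $C_1>0$ independent of $m$. Fix $m\ge16C_1/\delta$. From now on constants may depend on $m$.

\emph{Step 2: loss of norm controls oscillation.} For $f\in L^2(\RR^d)$ put
\[
\phi(x)=\EE f(\Phi x),\qquad\mathcal V(x)=\EE\big(f(\Phi x)-\phi(x)\big)^2 .
\]
By volume preservation,
\[
\mathcal D:=\int\mathcal V=\|f\|^2-\|\phi\|^2 .
\]
Let $|x-x'|\le\varrho$. Lemma~\ref{lem:spread}, applied to the first period, shows that the distributions of $\Phi x$ and $\Phi x'$ dominate a common measure of mass $c_1$. Integrate the inequality
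\[
(\phi(x)-\phi(x'))^2\le2(f-\phi(x))^2+2(f-\phi(x'))^2
\]
against this measure to get $c_1(\phi(x)-\phi(x'))^2\le2\mathcal V(x)+2\mathcal V(x')$.

Thus $\|\phi(\cdot+y)-\phi\|\le C\sqrt{\mathcal D}$ for $|y|\le\varrho$. By the triangle inequality, the same holds for $|y|\le2m^2$ with a larger $C$. Let $\bar\phi$ equal, on each cube, the average of $\phi$ over that cube. Jensen's inequality gives
\begin{equation}\label{eq:poinc}
\|\phi-\bar\phi\|^2\le\frac1{|Q|}\int_{|y|\le2m^2}\|\phi(\cdot+y)-\phi\|^2dy\le C\mathcal D .
\end{equation}

\emph{Step 3: exponential weight.} For $0<\epsilon\le1$ define
\[
P_\epsilon f(x)=\EE\big[e^{\epsilon Y(x)}f(\Phi x)\big],\qquad\phi_1(x)=\EE\big[Y(x)f(\Phi x)\big].
\]
Since $Y$ is bounded, $\|P_\epsilon f-\phi-\epsilon\phi_1\|\le C\epsilon^2\|f\|$ and $|\phi_1-\phi\,\EE Y|\le C\sqrt{\mathcal V}$. Using \eqref{eq:poinc} and then \eqref{eq:cube},
\[
\begin{aligned}
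\int\phi\phi_1&\le\int\bar\phi^2\,\EE Y+C\sqrt{\mathcal D}\,\|f\|\\
&\le C_1\|f\|^2+C\sqrt{\mathcal D}\,\|f\| .
\end{aligned}
\]
It follows that
\[
\begin{aligned}
\|P_\epsilon f\|^2&\le(1+2C_1\epsilon+C\epsilon^2)\|f\|^2-\mathcal D+C\epsilon\sqrt{\mathcal D}\,\|f\|\\
&\le(1+2C_1\epsilon+C\epsilon^2)\|f\|^2 .
\end{aligned}
\]
Fix $\epsilon$ so small that $\|P_\epsilon\|\le e^{2C_1\epsilon}$ for every block.

\emph{Step 4: many blocks.} Let $I_k$ be the integral of $\beta$ along the flight over $k$ consecutive blocks. Suppose first that the starting point is uniform in a ball $U$ of radius $\varrho$. The final point lies in the concentric ball $U'$ of radius $\varrho+(M+1)mk$. The blocks are independent, so
\[
\EE e^{\epsilon I_k}=\frac1{|U|}\int_UP^{(1)}_\epsilon\cdots P^{(k)}_\epsilon1_{U'}\le e^{2C_1\epsilon k}\sqrt{|U'|/|U|},
\]
where $P^{(i)}_\epsilon$ is the operator of block $i$. By Jensen's inequality, $\EE I_k\le2C_1k+C\log(k+1)$.

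Now let $E_k$ be the supremum of $\EE I_k-2C_1k$ over all deterministic starting points and integer starting times. Apply Lemma~\ref{lem:spread} to the last period of the first block. The distribution after that block has a component of mass $c_1$ that is a mixture of uniform distributions on balls of radius $\varrho$. Hence
\[
E_k\le4Mm+C\log k+(1-c_1)E_{k-1},\qquad E_0=0 .
\]
This gives $E_k\le C\log(k+1)$. Since $2C_1\le\delta m/8$, we may take $T=mk$ with $k$ large. \epf

\subsection{Closed-loop case: proof of Proposition~\ref{prop:robust}}

A finite $\sigma$-flight can be continued by the basic law, so assume that it is infinite. Let $s>j_0$, condition on $\mathcal F_s$, and suppose that $|p(s)-x_s|\ge R$, where $R$ will be large.

Put $L=\dir(p(s)-x_s)$. Let $\tilde r$ be the straight flight in direction $L$ that starts from $x_s$ at time $s$ and uses the same dithers, and let $\tilde e=p-\tilde r$. Then $\frac{d}{dt}(L\cdot\tilde e)=\beta+\Delta-L\cdot u$. By \eqref{eq:small} and Lemma~\ref{lem:avg},
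\[
\EE\,[L\cdot\tilde e(s+T)]\le|\tilde e(s)|+\int_s^{s+T}\lambda-\frac{\delta T}4 ,
\]
and $\delta T/4\ge3$. The vector $\tilde e$ changes by at most $(2M+1)T$. So $|\tilde e(s+T)|\le L\cdot\tilde e(s+T)+1$ if $R$ is large.

For $s-1\le j<s+T$, the directions $\dir(p(j)-x_j)$ are within $CT/R$ of $L$. The headings defining $\mathcal B_j$ are therefore within $CT/R$ of those of the straight flight. By Gronwall's inequality, for $s\le j<s+T$,
\[
|x_{j+1}-\tilde r(j+1)|\le e^M\big(|x_j-\tilde r(j)|+CT/R\big)+\sigma .
\]
Fix $R$ so large and $\sigma$ so small that $|x_{s+T}-\tilde r(s+T)|\le1$. Combining the estimates,
\begin{equation}\label{eq:drift}
\EE\big[|p(s+T)-x_{s+T}|\,\big|\,\mathcal F_s\big]\le|p(s)-x_s|+\int_s^{s+T}\lambda-1 .
\end{equation}

Let $s_i=j_0+1+iT$ and $X_i=|p(s_i)-x_{s_i}|-q(s_i)$. Then $X_0\le C$, and the increments of $X_i$ are bounded in absolute value by a constant $C_2\ge1$. If $X_i\ge R$, then \eqref{eq:drift} applies because $q\ge0$. Since $\dot q\ge\lambda$, the next increment has conditional mean at most $-1$.

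Take $\gamma=1/(2C_2^2)$ and use $e^y\le1+y+y^2$ for $|y|\le1$. This gives
\[
\EE e^{\gamma X_{i+1}}\le(1-\gamma/2)\,\EE e^{\gamma X_i}+e^{\gamma(R+C_2)}.
\]
So $\sup_i\EE e^{\gamma X_i}\le C$. Every $j\ge j_0$ is within $T$ of some $s_i$, and Markov's inequality completes the proof. \epf

\subsection{Known wind case: proof of Theorem~\ref{th:reach}}

Choose $R_0>0$ with $Ce^{-\gamma R_0}<1$ in Theorem~\ref{th:basic}, and put $R=R_0+M+1$. We first show that the reachable set soon contains a closed ball of radius $R$.

Use straight flights in the direction $L=u(0)$. Put $A_0=\{r(0)\}$ and $A'_j=\Psi_j(A_j,h_0,0)$, and let $A_{j+1}$ be the open $\varrho$-neighbourhood of $A'_j$. By Lemma~\ref{lem:spread}, every point of $A_j$ is reachable at time $j$ with heading $L$. Also $|A'_j|=|A_j|$.

Suppose that $A_{j+1}$ contains no closed ball of radius $R$. Then within distance $R$ of each $x\in A'_j$ there is a point whose distance from $A'_j$ is exactly $\varrho/2$. The open ball of radius $\varrho/2$ about that point lies in $A_{j+1}\setminus A'_j$, and within distance $R+\varrho$ of $x$. Integrating over $x\in A'_j$ gives
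\[
(\varrho/2)^d\,|A'_j|\le(R+\varrho)^d\,|A_{j+1}\setminus A'_j| .
\]
Hence $|A_{j+1}|\ge(1+c)|A_j|$. But $|A_1|\ge c$ and $|A_j|\le Cj^d$. So some $A_j$ with $j\le C$ contains a closed ball of radius $R$. Its centre $z$ satisfies $|z-r(0)|\le C$.

Now apply Theorem~\ref{th:basic} to the reversed wind $(s,x)\mapsto-w(t-s,x)$ and the constant reference $z$. Start from $y$, with the opposite of the prescribed final heading. If $t_*$ is large, then $t-j-1\ge|y-z|/(1-\delta-\Delta_0)$, so $q(t-j-1)=0$. Some flight is therefore within $R_0$ of $z$ at time $t-j-1$. In one more time unit it can turn to heading $-L$, and it ends in $A_j$. Reversing this flight and joining it to a straight flight gives the required trajectory. \epf

\end{document}
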